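# Causal Discovery of Forward-Looking Macroeconomic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the structural equations of a linear rational expectations model, including which expectations enter which equation, can be learned from observational data. The first result is a faithfulness theorem that allows arbitrary cross-equation restrictions on the private sector. If policy and shocks reach all of the model's dynamics, then generically every equilibrium relation with no more terms than there are state variables is a finite combination of the structural equations. The second result concerns strongly connected economies with one latent persistent shock per equation and no redundant leads or lags. It gives a necessary and sufficient graphical condition for the true model to be, generically, the unique sparsest one consistent with the data. Under this condition an algorithm recovers the graph and the coefficients consistently. The hybrid New Keynesian model is recovered at every calibration of its private sector, for almost all determinate policy rules and shock persistences.

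> *"Forward dependence is not identified."*
> Majid Al-Sadoon and Piotr Zwiernik, 2019

**JEL:** C32; C51; E17

**Keywords:** Causal Discovery, DSGE, Rational Expectations, Faithfulness, Identification

## 1 Introduction

Causal discovery aims to infer the mechanisms of a system from passive observation. In macroeconomics the mechanisms are the Euler equations, Phillips curves and policy rules of a DSGE model. These contain expectations, and the data reveal only the state-space solution that remains once the expectations have been solved out. It is the equations, rather than their solution, that are meant to survive a change of policy (Lucas, 1976).

Hall-Hoffarth (2022) proposes to learn the state variables of the solution agnostically, using conditional independence tests. That paper leaves two questions open. The first is whether faithfulness can be trusted. The usual argument that coincidences have probability zero needs freely varying parameters, whereas DSGE models impose cross-equation restrictions. The second is how to choose among structural models with the same solution. Every solution is shared by a continuum of models, one of which is purely backward-looking.

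This paper answers the first question for exact linear relations and uses the answer to address the second. Theorem 1 shows that solving a model creates no short relation that was not already implied by its equations. Only the policy rule and the shock persistences need to be generic. The proof rests on a symmetry. A solution keeps the stable characteristic roots and discards the explosive ones, but the Galois group of these roots is the full symmetric group. Any algebraic coincidence involving a stable root therefore also holds with an explosive root in its place.

Theorem 2 characterises the regular, strongly connected graphs whose equations are the unique sparsest explanation of the data. The shocks are Gaussian and unobserved, there is a single policy regime, and no exclusion of a lead, lag or current variable is known in advance. Agnosticism costs exactly one restriction per equation: the model can be discovered if and only if every equation would remain identified after any one of its exclusions of an endogenous term was dropped. Theorem 3 gives a consistent algorithm.

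These results concern the linearised equations. Microfoundations that lead to identical linearised equations, as in Levin et al. (2008), remain indistinguishable.

Section 2 reviews earlier work and sets out the model. Section 3 states the theorems and the algorithm. Section 4 applies them, and Section 5 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Structure Learning

For DAGs with freely varying parameters, faithfulness holds almost everywhere (Meek, 1995; Spirtes et al., 2000). Raskutti and Uhler (2018) select the sparsest compatible graph, and Asiaee et al. (2026) study this principle under hidden confounding. Graphical methods have been applied to structural VARs by Demiralp and Hoover (2003) and Reale et al. (2026), among others.

Closest in spirit is Pfister and Peters (2022). They identify a causal effect as the sparsest solution of underdetermined instrumental variable equations, and give sufficient graphical conditions in static acyclic models. None of these models contains rational expectations, whose coefficients are algebraic functions of all the other parameters.

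### 2.2 DSGE Models

#### 2.2.1 Preliminaries

A *model* for $w_t\in\mathbb R^n$ with shocks $z_t\in\mathbb R^q$ is

$$A_+\mathbb E_tw_{t+1}+A_0w_t+A_-w_{t-1}=Dz_t,\qquad z_t=Rz_{t-1}+\epsilon_t. \tag{1}$$

Here $R=\operatorname{diag}(\rho_1,\dots,\rho_q)$ with $0<|\rho_k|<1$, and the $\epsilon_t$ are i.i.d. $N(0,I)$. A *solution* is a law of motion

$$w_t=Pw_{t-1}+Qz_t \tag{2}$$

that satisfies (1) identically in $(w_{t-1},z_t)$, with all eigenvalues of $P$ inside the unit circle. Put $N=A_0+A_+P$. Then

$$M(\lambda):=\lambda A_++A_0+\lambda^{-1}A_-=(\lambda A_++N)(I-\lambda^{-1}P), \tag{3}$$

and the columns of $Q$ satisfy $(\rho_kA_++N)Q_k=D_k$.

A model with a given solution is *well posed* if $N$ is invertible, so that its equations determine $w_t$ given how expectations are formed. It is *determinate* if $\lambda A_++N$ is invertible for all $|\lambda|\le1$, which is the condition of Blanchard and Kahn (1980).

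The *roots* are the non-zero zeros of $\det M$. A determinate model has $s$ stable roots, which are the non-zero eigenvalues of $P$, and $u$ explosive roots. By (3), the lowest and highest powers of $\lambda$ in $\det M$ are $-s$ and $u$.

Let $X$ be the set of variables that appear lagged in (1), that is, the endogenous states. Since $P=-N^{-1}A_-$, the columns of $P$ outside $X$ vanish. The *dated terms* are $\mathbb E_tw_{j,t+1}$ and $w_{j,t}$ for all $j$, and $w_{j,t-1}$ for $j\in X$. They are labelled $(j,1)$, $(j,0)$ and $(j,-1)$. A *term* is a dated term or a shock.

**Definition 1 (Relation).** A *relation* is an equation

$$m_+\mathbb E_tw_{t+1}+m_0w_t+m_-w_{t-1}=gz_t \tag{4}$$

that holds identically in $(w_{t-1},z_t)$ under (2). Write $m(\lambda)=\lambda m_++m_0+\lambda^{-1}m_-$, and let $|m|$ be its number of non-zero coefficients. The *multiplier* of the relation is the rational row vector $h=mM^{-1}$. The relation is *formal* if $h$ is a polynomial.

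A formal relation with $h=\sum_\tau h^\tau\lambda^\tau$ is obtained by writing (1) at date $t+\tau$, taking date $t$ expectations, multiplying by $h^\tau$ and summing. Deriving it does not require solving the model.

**Lemma 1.** *In a determinate model, (4) is a relation if and only if $h$ has no pole in $|\lambda|\le1$ and $h(\rho_k)D_k=g_k$ for every $k$. In that case $m_-$ vanishes outside $X$, and*

$$h(\lambda)(\lambda A_++N)=\lambda m_++m_0+m_+P. \tag{5}$$

This is a version of the known description of observational equivalence (Al-Sadoon and Zwiernik, 2019; Beraja, 2023).

#### 2.2.2 Identification

The identification literature takes the restrictions as known and asks whether they pin down the parameters. It runs from Wallis (1980), Pesaran (1981) and Blanchard (1982) to Komunjer and Ng (2011), Al-Sadoon and Zwiernik (2019) and Kocięcki and Kolasa (2023). Beraja (2023) obtains policy counterfactuals from a reduced form and a list of known restrictions on each equation.

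Keränen (2026) shows that counting such restrictions is not enough. Beraja's example has an extra equilibrium relation that destroys identification. Keränen gives the missing rank condition and notes that a persistent policy shock would generically repair that example. Theorem 1 evaluates such ranks, for all sets of exclusions at once, without solving the model. I am not aware of an earlier criterion for recovering forward-looking equations when the graph is unknown.

## 3 Methodology

A vector is *generic* over a countable field if its entries are algebraically independent over that field. Almost every real vector is generic. When no field is named, it is $\mathbb Q$.

### 3.1 Validity of Faithfulness

Call the first equation the policy rule, although any equation may play this role. Let $\theta=(\theta_1,\dots,\theta_p)$ list the non-zero coefficients in the first row of $M$. Let $K\subset\mathbb R$ be a countable field containing the coefficients of the other rows.

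**Assumption 1.**

1. The vector $(\theta,\rho)$ is generic over $K$.
2. Some variable $j$ enters the rule at two consecutive dates, and the cofactor of $M_{1j}$ is not identically zero.
3. Column $k$ of $D$ equals $D_k(\rho_k)$, where $D_k(\lambda)$ is a vector of polynomials over $K(\theta)$.

The other equations may thus contain identities, shared deep parameters and any numerical coincidences. A normalised rule is brought under part 1 by multiplying it by a generic constant. Interest rate smoothing is the leading example of part 2. Part 3 allows expected future shocks to enter (1).

Expanding along the first row and extracting the common factor gives

$$\det M=\gamma\chi,\qquad \chi(\lambda)=\sum_{a=1}^p\theta_af_a(\lambda), \tag{6}$$

where $\gamma\in K[\lambda,\lambda^{-1}]$ and the $f_a\in K[\lambda]$ have no common zero.

**Definition 2 (Coupling).** The zeros of $\chi$, which are the roots that move with the rule, are the *policy roots*. Shock $k$ is *active* if $M(\lambda)^{-1}D_k(\lambda)$ has a pole at a policy root. Let $d$ be the number of stable policy roots plus the number of active shocks. The model is *fully coupled* if all roots are policy roots, all shocks are active, and $s=|X|$.

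In a fully coupled model $d=|X|+q$, the number of state variables. For a set $U$ of terms, let $\mathcal R_U$ be the space of relations that use only terms in $U$. Let $\mathcal F_U\subseteq\mathcal R_U$ be the subspace of formal relations.

**Theorem 1 (Faithfulness).** *Let a determinate model satisfy Assumption 1.*

*(a) If a relation has at most $d$ terms, its multiplier has no pole at any policy root. In particular, it is formal if every explosive root is a policy root.*

*(b) If the model is fully coupled, then for every set $U$ of terms,*

$$\dim\mathcal R_U=\max\{\dim\mathcal F_U,\ |U|-d\}. \tag{7}$$

The proof is in Appendix A. In a fully coupled model the threshold $d$ is sharp, since any $d+1$ linear functions of $d$ states are dependent. Equation (7) says that this count and the structural equations are the only sources of dependence. For instance, a vanishing entry or minor of the matrix mapping the states to $w_t$ gives a relation with at most $d$ terms, so it must have a formal explanation.

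### 3.2 A Graphical Criterion

Now let $q=n\ge2$ and $D=I$, so that each equation has its own independent shock. This is the analogue of causal sufficiency. The scale of an equation absorbs the variance of its shock. Only $w_t$ is observed.

Let $V=\{1,\dots,n\}$, and let $S_i$ be the set of dated terms in equation $i$, with $(i,0)\in S_i$. The *graph* of the model is $(S_1,\dots,S_n)$. It has an arc $j\to i$ whenever $j$ appears in equation $i$ at some date.

**Definition 3 (Regularity).** A graph is *regular* if:

1. it is strongly connected;
2. some equation contains some variable at two consecutive dates;
3. for generic coefficients, the lowest and highest powers in $\det M$ are $-|X|$ and $\operatorname{rank}A_+$.

The first condition says that every variable ultimately affects every other. The third rules out redundant lags and expectations. The last two both hold in any non-static model in which each variable that is lagged, or expected, somewhere is also lagged, or expected, in its own equation. The product of the diagonal entries of $M$ then supplies both extreme powers.

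**Definition 4 (Discoverability).** A *rival* is any well-posed model (1) with $D=I$ whose solution gives the same stationary law of $(w_t)$ as the true model. The true model is *discoverable* if every rival has strictly more terms in total, unless it equals the true model up to the order and signs of the equations and their shocks.

Rivals need not be generic, regular or determinate.

Let $\bar S_k$ consist of $S_k$ together with all $(j,\tau+1)$ for $(j,\tau)\in S_k$. Put $\bar S_J=\bigcup_{k\in J}\bar S_k$. These sets may contain labels $(j,2)$, which are not dated terms.

**Theorem 2 (Discovery).** *Let a determinate model have a regular graph, and let its non-zero coefficients in $M$ and its persistences be jointly generic. The following are equivalent.*

*(i) The model is discoverable.*

*(ii) For every $i$ and every dated term $e$, the only relations among the terms $S_i\cup\{e,z_i\}$ are multiples of equation $i$.*

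*(iii) For every $i$, every dated term $e$ and every $J\subseteq V$,*

$$|S_i|<n+|X|, \tag{O}$$

$$|\bar S_J\setminus(S_i\cup\{e\})|\ge|J|. \tag{H}$$

The proof is in Appendix B. When (iii) fails, it constructs a rival that is at least as sparse as the truth, though possibly indeterminate. It also constructs a continuum of determinate rivals with at most one extra term.

Condition (O) is a strict order condition. By Hall's theorem, (H) can be checked with one bipartite matching for each pair $(i,e)$.

To see what (H) excludes, suppose that equation $k$ contains only $w_{k,t}$, $w_{j,t}$ and its shock. Since $\mathbb E_tz_{k,t+1}=\rho_kz_{k,t}$, there is a shock-free relation among these two variables and their expectations. An equation containing three of those four terms can exchange one of them for the fourth.

### 3.3 Algorithm

Let $T$ be the sample size and put $\delta_T=1/\log T$. Ranks are computed by treating singular values below $\delta_T$ as zero, and null vectors are the corresponding unit singular vectors.

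**Algorithm 1.**

1. Fit $w_t=\Phi_1w_{t-1}+\Phi_2w_{t-2}+\text{error}$ by least squares, with error variance $\Omega$. Put $\Phi(\lambda)=\lambda^2I-\lambda\Phi_1-\Phi_2$.
2. For each real zero of $\det\Phi$ with modulus above $\delta_T$, take a left null vector $a$ of $\Phi$, scaled so that $a\Omega a^\top=1$. Group each such vector with the $n-1$ others most nearly $\Omega$-orthogonal to it. Choose the group whose $\Omega$-Gram matrix is closest to $I$.
3. Take the chosen zeros as the diagonal of $R$ and the vectors as the rows of $Q^{-1}$. Put $P=\Phi_1-QRQ^{-1}$. Express all $3n$ expected, current and lagged variables as linear functions of $(w_{t-1},z_t)$.
4. For $l=1,2,\dots$, examine each set consisting of $l$ of these variables and one shock. If its space of relations is one-dimensional, keep the relation provided that $m_0+m_+P$ is linearly independent of the corresponding vectors already kept.
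5. Stop when $n$ relations have been kept. Scale each so that its shock has coefficient one.

**Theorem 3 (Consistency).** *Under the hypotheses of Theorem 2 and condition (iii), Algorithm 1 returns the true graph with probability tending to one. Its estimates of the coefficients and persistences have error $O_p(T^{-1/2})$. Both statements are up to the order and signs of the equations.*

The proof is in Appendix C. With $\Delta=\max_i|S_i|$, a successful search examines $O(n(3n)^\Delta)$ sets. This is polynomial when equations have bounded length, and $\Delta$ need not be known.

### 3.4 Related Modelling Techniques

A structural VAR sets $A_+=0$. Applied to a forward-looking economy, it can at best recover $Q^{-1}(w_t-Pw_{t-1})=z_t$. These equations have the correct shocks, but their coefficients generally change with the policy rule.

McKay and Wolf (2023) construct policy counterfactuals from responses to policy news, and Beraja (2023) constructs them from known restrictions. Here the equations themselves are recovered. The researcher still has to say which one is the policy rule and to maintain that the others are invariant. Counterfactuals then follow by replacing that equation and solving again.

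## 4 Results

### 4.1 Multi-Sector Economies

Suppose that each variable depends on its own lag and its own expected value, as with sectoral Phillips curves under indexation. Then $|X|=n$. Condition (H) always holds, because $(k,2)\in\bar S_k$ for every $k$. Theorem 2 gives the following.

**Corollary 1.** *A generic, determinate, strongly connected economy of this kind is discoverable if and only if each equation contains at most $2n-1$ of the $3n$ dated terms.*

Discovery is therefore possible with almost two thirds of all coefficients non-zero, whatever the pattern of feedback between sectors.

### 4.2 Hybrid New Keynesian

Consider the model

$$\begin{aligned}
r_t&=\phi_rr_{t-1}+\phi_yy_t+\phi_\pi\pi_t+\omega_1z_{1,t},\\
y_t&=a_+\mathbb E_ty_{t+1}+a_-y_{t-1}-\sigma(r_t-\mathbb E_t\pi_{t+1})+\omega_2z_{2,t},\\
\pi_t&=b_+\mathbb E_t\pi_{t+1}+b_-\pi_{t-1}+\kappa y_t+\omega_3z_{3,t}.
\end{aligned}$$

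Its coefficients are not generic. The real interest rate ties two of them together, and theory may add restrictions such as $a_++a_-=1$. Theorem 1 allows this.

**Proposition 1.** *Fix any non-zero values of $a_\pm,b_\pm,\sigma,\kappa,\omega_2,\omega_3$. For almost every $(\phi_r,\phi_y,\phi_\pi,\omega_1,\rho)$ at which the model is determinate, it is discoverable, and the conclusions of Theorem 3 hold.*

The proof is in Appendix D. If this model generates the data, the autocovariances of three series reveal that inflation is both forward-looking and inertial, and that demand depends on the real rate. They also separate interest rate smoothing from persistence in the policy shock.

Deleting the two private-sector lags gives a graph that fails (O). It has four states, and its demand equation has four dated terms. A smaller model can thus be impossible to discover because it has too few states.

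## 5 Conclusion

Forward dependence is not identified without restrictions, but the restrictions need not be known in advance. In a fully coupled economy, solving for expectations creates no short relations of its own. In a regular economy, two combinatorial conditions decide whether parsimony selects the true equations.

Several limitations remain. Theorem 2 requires a regular graph, independent AR(1) shocks and error-free observation of all endogenous variables. Theorem 1 allows fewer shocks, and its part (a) allows block-recursive structures, but I have not obtained an exact discovery criterion for those cases. The consistency result is pointwise, so large samples may be needed near the exceptional parameter values. Performance at macroeconomic sample sizes has not been studied here.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** Put $c=m_+P^2+m_0P+m_-$. Substituting (2) shows that (4) is a relation exactly when $c=0$ and

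$$(\rho_km_++m_0+m_+P)Q_k=g_k\quad\text{for all }k.$$

Since $m=(\lambda m_++m_0+m_+P)(I-\lambda^{-1}P)+\lambda^{-1}c$, equation (3) gives

$$h(\lambda)(\lambda A_++N)=\lambda m_++m_0+m_+P+c(\lambda I-P)^{-1}.$$

The last summand vanishes at infinity and has all its poles inside the unit circle. By determinacy, $h$ therefore has no pole in the closed disc exactly when $c=0$. In that case (5) holds, and the condition on $Q_k$ becomes $h(\rho_k)D_k=g_k$. Also $m_-=-(m_+P+m_0)P$ vanishes outside $X$. ∎

The next lemma is a case of the monodromy theorem behind the uniform position principle (Harris, 1980). I include a direct proof, whose last step follows the classical argument for Morse functions (Serre, 1992).

**Lemma 2.** *Let $F\subset\mathbb C$ be algebraically closed, and let $\theta$ be algebraically independent over $F$. Let $f_1,\dots,f_p\in F[\lambda]$ have no common zero, with $f_2=\lambda f_1\ne0$. Then $\chi=\sum_a\theta_af_a$ is irreducible over $F(\theta)$, and its Galois group is the full symmetric group.*

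*Proof.* The polynomial $\chi$ is linear in $\theta$ with coprime coefficients, so it is irreducible in $F[\theta,\lambda]$. By Gauss's lemma it is irreducible over $F(\theta)$. We may assume that its degree is at least two.

Let $\mu$ be a zero of $\chi$. Then $\mu\notin F$, so $f_1(\mu)\neq0$ and $\theta_1=-\sum_{a\ge2}\theta_af_a(\mu)/f_1(\mu)$. Hence $\mu,\theta_2,\dots,\theta_p$ are algebraically independent over $F$, and

$$\frac{\chi(\lambda)}{\lambda-\mu}=\sum_{a\ge2}\theta_a\tilde f_a(\lambda),\qquad \tilde f_a=\frac{f_a(\lambda)-f_1(\lambda)f_a(\mu)/f_1(\mu)}{\lambda-\mu}.$$

Here $\tilde f_2=f_1$, so a common zero of the $\tilde f_a$ would be a common zero of the $f_a$. The first argument now shows that $\chi/(\lambda-\mu)$ is irreducible over $F(\theta,\mu)$. The group is thus doubly transitive, and it suffices to find one transposition.

Write $\chi=f_1(\theta_1+\xi)$, where $\xi=\theta_2\lambda+\varphi$ and $\varphi=\sum_{a\ge3}\theta_af_a/f_1$. Treating $\theta_1$ as an indeterminate and extending the other constants to $\mathbb C$ shows that the Galois group contains the monodromy group of the rational map $\xi$.

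Let $F'$ be the algebraic closure of $F(\theta_3,\dots,\theta_p)$. Since $\xi$ has degree at least two, $\varphi'$ is not constant. Since $\theta_2\notin F'$, we have $\xi(\infty)=\infty$, and the equation $\varphi'(c)=-\theta_2$ has a finite solution. Every solution lies outside $F'$, so $\xi''(c)=\varphi''(c)\neq0$.

Extend the derivation $\partial=\partial/\partial\theta_2$ to the algebraic closure of $F'(\theta_2)$. Then

$$\partial\big(\xi(c)\big)=c+\xi'(c)\,\partial c=c.$$

Distinct solutions therefore have distinct critical values. The fibre over $\xi(c)$ has one double point and is otherwise simple, so its local monodromy is a transposition. ∎

**Proof of Theorem 1.** Order $\theta$ so that $f_2=\lambda f_1\neq0$, as Assumption 1 permits. Apply Lemma 2 with $F$ the algebraic closure of $K(\rho)$. The policy roots are simple zeros of $\chi$ and are transcendental over $K$. They are therefore non-zero and are not zeros of $\gamma$, so they are simple zeros of $\det M$.

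Let $v$ be the first column of $\operatorname{adj}M$. It is a non-zero vector of Laurent polynomials over $K$, so $v(\zeta)\neq0$ at every policy root $\zeta$. Since $\operatorname{adj}M(\zeta)$ has rank one, it equals $v(\zeta)y_\zeta$ for a row vector $y_\zeta\neq0$. This has two consequences.

- The vector $h=mM^{-1}$ has a pole at $\zeta$ exactly when $m(\zeta)v(\zeta)\neq0$.
- An active shock has $y_\zeta D_k(\zeta)\neq0$ at every policy root. Indeed $\chi$ is irreducible over $K(\theta)$, so $(\operatorname{adj}M)D_k$ vanishes at all policy roots or at none.

Fix $U$. Define linear forms on the complex vectors $(m,g)$ supported in $U$ by

$$L_\zeta(m,g)=m(\zeta)v(\zeta),\qquad \Psi_{k,\lambda}(m,g)=m(\lambda)M(\lambda)^{-1}D_k(\lambda)-g_k.$$

Consider the $d$ forms $L_\nu$, for stable policy roots $\nu$, and $\Psi_{k,\rho_k}$, for active shocks $k$. By Lemma 1 they all vanish on $\mathcal R_U$.

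*Claim. If the multiplier of some $(m,g)\in\mathcal R_U$ has a pole at a policy root $\mu$, then these $d$ forms are linearly independent.*

By Lemma 1, $\mu$ is explosive. Suppose that one of the forms lies in the span $W$ of the other $d-1$.

First let that form be $\Psi_{k,\rho_k}$. The other forms have coefficients algebraic over $K(\theta,\rho_l:l\ne k)$, and $\rho_k$ is transcendental over this field. Membership of $\Psi_{k,\lambda}$ in $W$ is expressed by the vanishing of minors, which are rational functions of $\lambda$ over the algebraic closure of that field. They vanish at $\rho_k$, so they vanish identically. Thus $\Psi_{k,\lambda}(m,g)\equiv0$, which means $h(\lambda)D_k(\lambda)\equiv g_k$. But the residue of the left side at $\mu$ is a non-zero multiple of $L_\mu(m,g)\,y_\mu D_k(\mu)\neq0$. This is a contradiction.

Now let that form be $L_\nu$. All the forms have coefficients in the splitting field of $\chi$ over $F(\theta)$, so the dependence can be written over that field. Apply the automorphism that exchanges $\nu$ and $\mu$ and fixes the other policy roots. It fixes the other $d-1$ forms and sends $L_\nu$ to $L_\mu$. Hence $L_\mu\in W$ and $L_\mu(m,g)=0$. This contradicts the pole at $\mu$ and proves the claim.

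For (a), let $U$ be the support of the relation. A pole at a policy root would give $d$ independent forms that vanish at a non-zero vector, so $|U|>d$. If all explosive roots are policy roots, Lemma 1 then leaves $h$ with no finite pole, so $h$ is a polynomial.

For (b), every term is a linear function of the $d$ states, so $\dim\mathcal R_U\ge|U|-d$. Clearly $\dim\mathcal R_U\ge\dim\mathcal F_U$ as well. If $\mathcal R_U\ne\mathcal F_U$, some multiplier has a pole at a policy root, and the claim gives $\dim\mathcal R_U\le|U|-d$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Roots

**Lemma 3.** *Under the hypotheses of Theorem 2, after renumbering, the model satisfies Assumption 1 and is fully coupled, with $u=\operatorname{rank}A_+$. No entry of $M^{-1}$ is identically zero.*

*Proof.* A directed path from $k$ to $j$, completed by diagonal entries, contributes a monomial to $(\operatorname{adj}M)_{jk}$. By genericity it cannot cancel, so all cofactors are non-zero. Assumption 1 now holds with the equation in Definition 3(2) as the rule, and with $K$ generated by the coefficients of the other rows. Definition 3(3) gives $s=|X|$ and $u=\operatorname{rank}A_+$.

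I use a theorem of Frobenius (see Brualdi and Ryser, 1991, Chapter 9). If the non-zero entries of a square matrix are distinct indeterminates, its diagonal has no zeros and its digraph is strongly connected, then its determinant is irreducible.

Let $\vartheta$ list all non-zero coefficients of $M$. In the ring $\mathbb Q[\vartheta,\lambda,\lambda^{-1}]$, each non-zero entry $M_{ij}$ can replace one of its own coefficients as a polynomial generator. Hence $\det M$ is irreducible in this ring. It has a root, since $\deg\chi\geq1$, so by Gauss's lemma it remains irreducible in $\mathbb Q(\vartheta)[\lambda,\lambda^{-1}]$. Thus $\gamma$ in (6) is a monomial, and every root is a policy root.

If a cofactor vanished at a root, it would be divisible by $\det M$ in the second ring, and hence in the first. This is impossible, since the cofactor omits the coefficients of one row. So every shock is active. ∎

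Two facts hold in any fully coupled model with $u=\operatorname{rank}A_+$.

**(F1)** *The matrix $(\lambda A_++N)^{-1}$ is bounded at infinity, and formal relations have multipliers of degree at most one.* Every minor of $\lambda A_++N$ has degree at most $\operatorname{rank}A_+$, and its determinant has degree $u$. The second assertion follows from (5).

**(F2)** *The entries of $P$ are algebraic over $K(\theta)$.* An eigenbasis consists of the vectors $v(\nu)$ for the $|X|$ stable roots $\nu$, and the unit vectors outside $X$, which have eigenvalue zero.

### B.2 Formal Relations

Write $M_k$ for row $k$ of $M$, and put $\ell_k=(\lambda-\rho_k)M_k$. Identify a row of Laurent polynomials with its vector of coefficients, indexed by the labels $(j,\tau)$. Then $\ell_k$ has support $\bar S_k$.

By (F1) and Lemma 1, the shock-free formal relations are exactly the combinations of $\ell_1,\dots,\ell_n$ with no entry at date 2. Likewise, a formal relation with no shock other than $z_i$ has the form

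$$m=\alpha M_i+\beta\lambda M_i+\sum_{k\in J}c_k\ell_k,\qquad i\notin J,\quad c_k\ne0. \tag{8}$$

For matrices with independent entries, rank equals the size of a maximum matching in the support (see Murota, 2000). The next lemma shows that this remains true here, although coefficients are repeated across dates.

**Lemma 4.** *Consider the matrix with rows $\ell_1,\dots,\ell_n$, or the matrix with rows $M_i$, $\lambda M_i$ and $\ell_k$ for $k\neq i$.*

*(a) A square submatrix is non-singular if and only if its support contains a perfect matching.*

*(b) Let $Y$ be a non-empty set of rows whose supports have union $\Gamma$. A combination of these rows with all weights non-zero has at least $|\Gamma|-|Y|+1$ non-zero entries.*

*Proof.* (a) A matching is clearly necessary. Suppose that one exists and that the determinant vanishes. By genericity it vanishes identically in the parameters. It is linear in each $\ell_k$, whose parameters occur in no other row. The non-zero entries of $\ell_k$ are linearly independent polynomials in those parameters, so the values of $\ell_k$ span all vectors supported in $\bar S_k$. We may therefore replace each $\ell_k$ by the unit vector at its matched column, and the determinant stays zero.

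What remains is a matched minor of $M_i$ and $\lambda M_i$ of size at most two. A minor of size zero or one is non-zero. A minor of size two has the form $M_{i,e}M_{i,f^-}-M_{i,f}M_{i,e^-}$, where $e\neq f$ are labels and the superscript lowers the date by one. At least one product is present. If both are, they are different monomials. This is a contradiction.

(b) Let $C\subseteq\Gamma$ be the set of columns in which the combination vanishes. Suppose that $C$ cannot be matched into $Y$, and take a minimal $C'\subseteq C$ that violates Hall's condition. Its set $Y'$ of neighbouring rows is non-empty, has size $|C'|-1$, and can be matched into $C'$. By (a), the submatrix on $Y'\times C'$ has independent rows. But the weights on $Y'$ annihilate it, a contradiction.

Hence $C$ can be matched, and the submatrix on $Y\times C$ has rank $|C|$. Its rows are dependent, so $|C|\le|Y|-1$. ∎

### B.3 Latent Shocks

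**Lemma 5.** *Let a determinate model with $D=I$ and $n\ge2$ satisfy Assumption 1 and be fully coupled, with $u=\operatorname{rank}A_+$. Suppose that no non-zero formal relation is free of both shocks and expectations. Then every rival has the same $(P,Q,R)$, up to the order and signs of the shocks.*

*Proof.* If $aQ=0$, then $aw_t-aPw_{t-1}=0$ is a relation with at most $n+|X|=d$ terms. It is formal by Theorem 1, so $a=0$. Thus $Q$ is invertible, and $w_t$ is a stable VAR(2) with

$$\Phi(\lambda)=(\lambda I-QRQ^{-1})(\lambda I-P),\qquad\Omega=QQ^\top.$$

Its spectral density is non-singular, so a rival's $Q'$ is also invertible. By uniqueness of the linear projection on the past, the rival has the same $\Phi$ and $\Omega$.

The non-zero zeros of $\det\Phi$ are the $\rho_k$ and the stable roots $\nu$. They are all simple, so each has a left null vector that is unique up to scale. At $\rho_k$ this is row $k$ of $Q^{-1}$.

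At $\nu$, let $p_\nu$ be a left eigenvector of $P$. By (F2) it can be chosen algebraic over $K(\theta)$. The null vector $a_\nu$ satisfies

$$a_\nu Q=p_\nu Q(\nu I-R)^{-1}=\big(\eta_{\nu k}(\rho_k)\big)_{k=1}^n,\qquad \eta_{\nu k}(\lambda)=\frac{[p_\nu(\lambda A_++N)^{-1}]_k}{\nu-\lambda}.$$

By (3), $p_\nu(\nu A_++N)^{-1}$ is a left null vector of $M(\nu)$, so it is a non-zero multiple of $y_\nu$. All its entries are non-zero because all shocks are active. Hence each $\eta_{\nu k}$ is a non-zero rational function with coefficients algebraic over $K(\theta)$. It vanishes at infinity by (F1).

It follows that $\eta_{\nu k}(\rho_k)\ne0$, so $a_\nu$ is not $\Omega$-orthogonal to any row of $Q^{-1}$. Moreover,

$$a_\nu\Omega a_{\nu'}^\top=\sum_k\eta_{\nu k}(\rho_k)\,\eta_{\nu'k}(\rho_k)\neq0,$$

because the first summand is a non-constant function of $\rho_1$ and the others do not involve $\rho_1$. Two of the null vectors are therefore $\Omega$-orthogonal only when both belong to persistences.

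The rows of $Q'^{-1}$ are $n$ $\Omega$-orthonormal left null vectors at the non-zero numbers $\rho'_k$. They must be the rows of $Q^{-1}$, up to order and sign. This identifies $Q$ and $R$, and then $P=\Phi_1-QRQ^{-1}$. ∎

The last hypothesis of Lemma 5 holds in Theorem 2. The matching $k\mapsto(k,1)$ and Lemma 4(a) show that the $\ell_k$ are independent on the date 1 columns.

### B.4 Sparse Relations

**Lemma 6.** *Suppose that (iii) holds. If a relation contains at most one shock and its multiplier has $h_j(0)\ne0$, then either $|m|>|S_j|$ or $m$ is a multiple of $M_j$.*

*Proof.* I first show that

$$|\bar S_J|-|J|>|S_j|\qquad\text{whenever } j\in J\subseteq V. \tag{9}$$

For $J=V$ this follows from (O), since $\bar S_V$ contains all $2n+|X|$ dated terms. If $\bar S_J\setminus S_j$ contains a dated term $e$, it follows from (H) for the pair $(j,e)$.

In the remaining case $J\neq V$, and every dated term of $\bar S_J$ lies in $S_j$. A dated term $(l,\tau)\in\bar S_J$ then gives $(l,\tau+1)\in\bar S_j\subseteq\bar S_J$. So every variable in the equations $J$ occurs in $\bar S_J$ at date 2. By strong connectivity there are at least $|J|+1$ such variables, which proves (9).

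If the relation is not formal, Theorem 1 gives $|m|+1>d$, so $|m|\ge d>|S_j|$. Otherwise write it as in (8). The condition $h_j(0)\neq0$ means that either $j\in J$, or $j=i$ and $\alpha\ne0$.

*Case 1: $\alpha\beta\neq0$.* Put $J'=J\cup\{i\}$. Lemma 4(b) and (9) give $|m|\ge|\bar S_{J'}|-|J'|>|S_j|$.

*Case 2: $\alpha\beta=0$ and $j\in J$.* At most $|J|+1$ rows are used, so $|m|\ge|\bar S_J|-|J|>|S_j|$.

*Case 3: $j=i$, $\alpha\ne0$ and $\beta=0$.* If $J$ is empty, $m$ is a multiple of $M_i$. Suppose that it is not. By (H) and Lemma 4(a), the $\ell_k$ are independent on the columns outside $S_i$. So $m-\alpha M_i$ has a non-zero entry outside $S_i$, and this entry is not at date 2. Thus $\bar S_J\setminus S_i$ contains a dated term, and (H) gives $|\bar S_J\setminus S_i|\ge|J|+1$. Lemma 4(b) yields

$$|m|\ge|S_i|+|\bar S_J\setminus S_i|-|J|>|S_i|.\qquad ∎$$

### B.5 The Equivalences

**(ii) ⇔ (iii).** Put $U=S_i\cup\{e,z_i\}$. By (7), $\dim\mathcal R_U=1$ exactly when $\dim\mathcal F_U=1$ and $|U|\le d+1$. There are more than $d$ dated terms, so the second condition holds for all $e$ exactly when (O) holds.

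The space $\mathcal F_U$ is the direct sum of the multiples of equation $i$ and the combinations of the $\ell_k$ supported in $S_i\cup\{e\}$. The $\ell_k$ are linearly independent. Hence $\dim\mathcal F_U=1$ exactly when they remain independent on the columns outside $S_i\cup\{e\}$. By Lemma 4(a) and Hall's theorem, this is (H).

**(iii) ⇒ (i).** Let $M'$ be a rival. By Lemma 5 we may assume that it has the same $(P,Q,R)$, so its row $i$ is a relation with right side $z_{i,t}$. Put $H=M'M^{-1}$. By (5), $H(0)N=N'$, so $H(0)$ is invertible. There is therefore a permutation $\pi$ with $H_{i,\pi(i)}(0)\neq0$ for all $i$. Lemma 6 gives

$$\sum_i|M'_i|\ge\sum_i|S_{\pi(i)}|=\sum_i|S_i|.$$

Equality requires each $M'_i$ to be a multiple of $M_{\pi(i)}$. Comparing shocks then gives $\pi(i)=i$ and $M'_i=M_i$.

**(i) ⇒ (ii).** Suppose that (ii) fails at $(i,e)$. Consider the vectors $m$ supported in $S_i\cup\{e\}$ that satisfy

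$$m_+P^2+m_0P+m_-=0,\qquad h_k(\rho_k)=0\quad(k\ne i).$$

They form a space of dimension at least two. By (F2), these equations have coefficients in the field $F_i$ of real numbers algebraic over $\mathbb Q(\vartheta,\rho_k:k\ne i)$. By (5), so does the further linear equation $h_i(0)=0$. Choose a non-zero solution $m^*$ of all of them with entries in $F_i$.

The vector $m^*$ cannot consist of a single term $(j,\tau)$. Otherwise, for $k\neq i$, its $h_k(\rho_k)$ would be a non-zero multiple of $(M^{-1})_{jk}(\rho_k)$, which is non-zero by Lemma 3 and genericity. Hence $m^*$ has a non-zero entry at some $f\in S_i$.

Choose $c\in F_i$ so that $m=M_i-cm^*$ vanishes at $f$. Then $|m|\le|S_i|$, and the multiplier of $m$ has $h_i(0)=1$. Since $h_i$ is a non-zero rational function over $F_i$, we also have $h_i(\rho_i)\neq0$.

Replace $M_i$ by $m/h_i(\rho_i)$. The new model has the same solution. It is well posed, because $\det H(0)=1/h_i(\rho_i)\neq0$. Its new row is not a multiple of $M_i$, since it lacks $f$. Nor is it a multiple of another true row, since $h_i(0)\ne0$. So the true model is not discoverable. ∎

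For small $\varepsilon$, using $M_i+\varepsilon m^*$ instead makes $\det H$ uniformly close to one on the closed unit disc. By (5), this gives the continuum of determinate rivals mentioned in Section 3.2.

## Appendix C: Proof of Theorem 3

First run the algorithm on population quantities with exact ranks. The proof of Lemma 5 shows that steps 1 to 3 recover $(P,Q,R)$.

Suppose inductively that, at the start of round $l$, the relations kept are exactly the true equations with $|S_j|<l$. Consider a relation examined in that round which is not a multiple of a true equation. By Lemma 6, $h_j(0)=0$ unless $|S_j|<l$. Its vector $m_0+m_+P=h(0)N$ therefore lies in the span of those already kept, and it is rejected.

Now let $|S_i|=l$. The relations on $S_i\cup\{z_i\}$ form a one-dimensional space, since otherwise a small perturbation of $M_i$ within that space would contradict Lemma 6. So equation $i$ is found. The rows of $N$ are independent, so it is kept exactly once. This completes the induction.

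In the sample, least squares estimates $(\Phi_1,\Phi_2,\Omega)$ with error $O_p(T^{-1/2})$. The zero of $\det\Phi$ at the origin has multiplicity at most $n$. The estimated zeros near it are thus $O_p(T^{-1/(2n)})$, and they are discarded with probability tending to one.

The other zeros are simple. Under small real perturbations the real ones remain real, the non-real ones remain non-real, and the zeros and normalised null vectors vary smoothly. Steps 2 and 3 therefore estimate $(P,Q,R)$ with error $O_p(T^{-1/2})$.

Singular values are Lipschitz functions of a matrix, and the singular vector of a simple zero singular value is locally Lipschitz up to sign. Since $\delta_T\to0$ and $T^{1/2}\delta_T\to\infty$, all of the finitely many rank decisions are correct with probability tending to one. The retained coefficients have error $O_p(T^{-1/2})$. ∎

## Appendix D: Proof of Proposition 1

Let $K$ be generated by the fixed parameters, and take the remaining parameters generic over $K$. Put

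$$a=1-a_+\lambda-a_-\lambda^{-1},\qquad b=1-b_+\lambda-b_-\lambda^{-1},\qquad c=1-\phi_r\lambda^{-1}.$$

Order the variables as $(r,y,\pi)$. Before row $i$ is divided by $\omega_i$,

$$M=\begin{pmatrix}c&-\phi_y&-\phi_\pi\\ \sigma&a&-\sigma\lambda\\0&-\kappa&b\end{pmatrix},\qquad \det M=c(ab-\sigma\kappa\lambda)+\sigma\phi_yb+\sigma\kappa\phi_\pi.$$

After that division $D=I$ and Assumption 1 holds. The extreme powers in $\det M$ are $-3$ and $2$, so $s=3=|X|$ and $u=2=\operatorname{rank}A_+$. The cofactor of $M_{13}$ is a non-zero constant, so all five roots are policy roots. By Lemma 2, $\chi$ is an irreducible quintic.

Up to the row scalings, the third row of $\operatorname{adj}M$ is $(-\sigma\kappa,\ \kappa c,\ ca+\sigma\phi_y)$. Each entry is a non-zero Laurent polynomial over $K(\theta)$ with at most three non-zero zeros, so none vanishes at a root. All shocks are therefore active, and the model is fully coupled with $d=6$.

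By (F1), a formal relation has $h=h^0+\lambda h^1$ with $h^1A_+=0$. The last two rows of $A_+$ are independent, so $h_2$ and $h_3$ are constant. A formal relation with at most one shock is therefore of the form

$$(\alpha+\beta\lambda)M_1\qquad\text{or}\qquad\alpha M_i+\beta\ell_1,\quad i\in\{2,3\}.$$

The shock-free ones are the multiples of $\ell_1$, which contains expectations. Hence Lemma 5 applies.

The first form has at least six dated terms when $\alpha\beta\neq0$, and it has $h(0)=0$ when $\alpha=0$. For the second form, the seven entries of $\ell_1$ are proportional to

$$1,\quad-(\phi_r+\rho_1),\quad\rho_1\phi_r,\quad-\phi_y,\quad\rho_1\phi_y,\quad-\phi_\pi,\quad\rho_1\phi_\pi.$$

No two of these have a ratio in $K$, whereas the entries of $M_2$ and $M_3$ lie in $K$. When $\beta\ne0$, at most one entry can therefore cancel, and at least six remain. By Theorem 1, a non-formal relation with at most one shock also has at least six dated terms.

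The true equations have four, five and four dated terms, so the conclusion of Lemma 6 holds. The proofs of (iii) ⇒ (i) and of Theorem 3 use only that conclusion and Lemma 5 with its proof. Both therefore apply. ∎
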